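\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\J}{\mathcal J}
\newcommand{\Os}{\mathcal O_{*}}
\newcommand{\Ot}{\mathcal O_{2}}
\newcommand{\disc}{\mathfrak d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\Var}{Var}

\title{What the Treatment Assignments Reveal in Bayesian Uncertainty Directed Trial Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Interim outcomes of a clinical trial are usually confidential, while in an open-label study the treatment assignments are not. A Bayesian Uncertainty directed Design (BUD) uses the outcomes to choose the assignments. We ask how much can be learned from the list of assignments alone.

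For any number of arms, and outcomes in a natural exponential family with quadratic variance function, we give an explicit model for the assignment sequence whose Kullback--Leibler error stays bounded as the trial grows. We deduce that the sequence is locally asymptotically normal with two rates. Ratios of the outcome variances are revealed at rate $n^{1/2}$. Their common scale is revealed at rate $(\log n)^{1/2}$, except in the normal and gamma families. Nothing else can be estimated consistently. With exponential outcomes and tuning parameter $h$, the assignments carry the fraction $(\sqrt{1+16h^2}-1)/(\sqrt{1+16h^2}+1)$ of the information on the hazard ratios, which is $90\%$ for $h=5$. We also find how well the next assignment can be predicted without the outcomes, and identify the scenarios in which no test can consistently tell the assignments from independent draws.
\end{abstract}

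\section{Introduction}

Response-adaptive clinical trials change their randomization probabilities as outcomes accumulate \cite{robertson}. Comparative interim results are normally withheld from investigators and sponsors, because they could influence recruitment and patient care. Regulators have noted that an adaptive decision can itself disclose such results \cite{fda}. Under response-adaptive randomization every assignment is an adaptive decision, and in an open-label study these decisions are visible.

Bayesian Uncertainty directed Designs (BUDs), introduced by Ventz et al.\ \cite{ventz}, assign each patient to an arm with probability proportional to a power $h$ of the expected gain in information. Bonsaglio, Fortini, Ventz and Trippa \cite{bonsaglio} studied BUDs driven by posterior variances in natural exponential families. They obtained the limiting allocation and, for two arms, normal approximations of the allocation proportions and randomization probabilities. These designs seek precision and do not try to favor the better treatment. One might therefore expect their assignments to say little about efficacy.

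Several lines of work bear on this expectation. Hu and Zhang \cite{huzhang} proved a central limit theorem for the allocation proportions of doubly adaptive biased coin designs. It describes one estimator that can be computed from the assignments, namely the final proportions. The Cram\'er--Rao bound for the complete data limits the precision of these proportions \cite{hrz}, and some designs attain it \cite{hzh,zhang26}. Lane \cite{lane} studied information conditional on the realized sample sizes, and Marschner \cite{marschner} separated the information in an adaptive experiment into a part carried by the realized design and a conditional part. Guo et al.\ \cite{guo} obtained optimal rates for estimating rewards from the actions of regret-minimizing bandit algorithms. The predictability of assignments has been studied under the name of selection bias \cite{blackwell,smith,bather,zhang26}. To our knowledge, none of this work determines the large sample likelihood of the whole assignment sequence of a BUD or a doubly adaptive coin. That likelihood is an integral over all the unobserved outcomes.

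In this manuscript we determine it. We construct a linear filter that predicts the assignments almost as well as their exact conditional law (Proposition~\ref{prop:filter}). From the filter we derive the information in the assignments (Theorem~\ref{thm:lan}), the law of the interim estimates given the assignments (Corollary~\ref{cor:cond}), and the predictability of the design without outcomes (Corollary~\ref{cor:pred}). We also characterize the scenarios that the assignments can separate (Theorem~\ref{thm:dich}). The limiting allocation has only $K-1$ free coordinates for $K$ arms, but the order of the assignments can reveal one more parameter. With Poisson outcomes, for instance, all $K$ means can be estimated consistently without observing any outcome. We first state the results for BUDs and then extend them to a class of doubly adaptive coins.

\section{Trial Design}

Patients $t=1,2,\dots$ receive treatments $A_t\in\{0,\dots,K-1\}$, $K\ge2$, and their outcomes $Y_t$ are available to the design before the next enrollment. We distinguish the complete data $\Sigma_t=\sigma(A_s,Y_s;\,s\le t)$ from the assignments $\F_t=\sigma(A_s;\,s\le t)$. A \emph{blinded observer} knows the protocol and $\F_t$, but no outcomes. Let $N_{t,a}$ be the number of the first $t$ patients assigned to arm $a$, and let
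\[
\hat p_{t,a}=N_{t,a}/t,\qquad p_{t,a}=P(A_{t+1}=a\mid\Sigma_t),\qquad \bar p_{t,a}=P(A_{t+1}=a\mid\F_t).
\]
Dropping the index $a$ gives the corresponding column vector. Probabilities refer to a fixed vector $\theta$ of true mean outcomes, unless we speak of the posterior. We write $Q_\theta$ for the law of $(A_1,A_2,\dots)$ and $Q^n_\theta$ for the law of its first $n$ terms.

\subsection{Outcome distributions with quadratic variance function}

We use the model of \cite{bonsaglio}. Outcomes in arm $a$ follow a natural exponential family (NEF), the same for all arms, with canonical parameter $\psi_a$ and mean $\theta_a$ in the open interval $\Theta$ of possible means. The variance is
\[
\sigma_a^2=v(\theta_a),\qquad v(y)=v_0+v_1y+v_2y^2 .
\]
The skewness $\gamma_a=v'(\theta_a)/\sigma_a$ satisfies
\begin{equation}\label{skew}
\gamma_a^2=4v_2+\disc/\sigma_a^2,\qquad \disc=v_1^2-4v_0v_2 .
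\end{equation}
Among the six families of Morris \cite{morris82}, the discriminant $\disc$ vanishes for the normal and gamma families. It is nonzero for the binomial, Poisson, negative binomial and hyperbolic secant families.

The priors are independent and conjugate, with means $\tilde y_{0,a}\in\Theta$ and sample sizes $n_{0,a}>\max(0,v_2)$. The posterior mean of $\theta_a$ is
\[
\tilde y_{t,a}=\frac{n_{0,a}\tilde y_{0,a}+\sum_{s\le t}Y_s1(A_s=a)}{n_{0,a}+N_{t,a}},
\]
and the posterior variance is $v(\tilde y_{t,a})/(n_{0,a}+N_{t,a}-v_2)$ \cite{morris83}. One more observation in arm $a$ reduces this variance, in posterior expectation, by the fraction $1/(n_{0,a}+N_{t,a}+1)$. The BUD with utility $-\sum_a\Var(\theta_a\mid\Sigma_t)$ and parameter $h\in(0,\infty)$ therefore has
\begin{equation}\label{design}
p_{t,a}\propto w_a(N_{t,a})\exp\{g(\tilde y_{t,a})\},
\end{equation}
where $g=h\log v$ and $w_a(m)=\{(n_{0,a}+m-v_2)(n_{0,a}+m+1)\}^{-h}$. Its limiting allocation \cite{ventz,bonsaglio} is the probability vector
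\begin{equation}\label{rho}
\rho_a\propto\exp\{g(\theta_a)/(2h+1)\},
\end{equation}
that is, $\rho_a\propto\sigma_a^{2h/(2h+1)}$.

\section{Asymptotic properties}\label{sec:asym}

We first introduce coordinates in which the randomization noise has identity covariance. Apply the Gram--Schmidt procedure to $\sqrt\rho,e_1,\dots,e_{K-1}$, where $e_0,\dots,e_{K-1}$ is the standard basis. Let $U$ be the $K\times(K-1)$ matrix of the last $K-1$ resulting vectors, and put
\begin{equation}\label{matrices}
\begin{gathered}
B=U^\top\diag(\rho)^{1/2},\qquad C=U^\top\diag(\rho)^{-1/2},\qquad H=U^\top\diag\{\sigma_ag'(\theta_a)\},\\
\Lambda=HH^\top,\qquad G=(\Lambda+I/4)^{1/2}-I/2 .
\end{gathered}
\end{equation}
For a BUD, $\sigma_ag'(\theta_a)=h\gamma_a$. The matrix $\Lambda$ acts as a signal-to-noise ratio, and $G$ is the positive semidefinite solution of $G+G^2=\Lambda$. We denote their eigenvalues by $\lambda_j$ and $\alpha_j$. With two arms both are scalars, and
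\[
\lambda=h^2(\rho_1\gamma_0^2+\rho_0\gamma_1^2),\qquad \alpha=(\sqrt{1+4\lambda}-1)/2 .
\]
Define
\[
W_{t,a}=\frac{\sum_{s\le t}(Y_s-\theta_a)1(A_s=a)}{\sigma_a\sqrt{t\rho_a}},\qquad X_t=\sqrt t\,HW_t,\qquad D_t=C(N_t-t\rho).
\]
Up to $o_P(1)$, $W_t$ is the vector of standardized errors of the sample means. The blinded observer sees the imbalance $D_t$ but not $X_t$. Let $p^\circ_{t,a}\propto w_a(N_{t,a})\rho_a^{2h+1}$ be the probabilities \eqref{design} with the true means in place of the posterior means. We need three residuals:
\[
\zeta_t=C(e_{A_{t+1}}-p_t),\qquad \nu_t=C(e_{A_{t+1}}-\bar p_t),\qquad \xi_t=C(e_{A_{t+1}}-p^\circ_t).
\]
The first two are bounded martingale differences for $(\Sigma_t)$ and $(\F_t)$, respectively.

A random quantity is $\Os(b_t)$ if, for every $k<\infty$, its $L^k$ norm is at most $c_kb_t$. We write $\Ot(b_t)$ when this is required only for $k=2$. Constants, including the generic constant $c$, are uniform for $\theta$ in compact subsets of $\Theta^K$. All proofs are given in the Supplementary Material.

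\begin{lemma}\label{lem:lin}
Both $D_t$ and $X_t$ are $\Os(t^{1/2})$, and
\[
C(p^\circ_t-\rho)=-2hD_t/t+\Os(t^{-1}),\qquad C(p_t-p^\circ_t)=X_t/t+\Os(t^{-1}).
\]
\end{lemma}

Hence $\xi_t=X_t/t+\zeta_t+\Os(t^{-1})$, so each assignment is a noisy measurement of the hidden random walk $X_t$. The next lemma is an approximate integration by parts formula, in the spirit of Stein \cite{stein}. It holds for discrete as well as continuous outcomes.

\begin{lemma}\label{lem:stein}
For $t\ge2$ and $1\le u\le t$,
\[
\E\Big|\E\Big(X_u-\Lambda\sum_{s=1}^{t-1}\frac{s\wedge u}{s}\,\zeta_s\;\Big|\;\F_t\Big)\Big|\le c\log t .
\]
\end{lemma}

If the walk and the noise were Gaussian, one would estimate $X_t$ with the Kalman--Bucy filter \cite{kalman}. Its steady state in logarithmic time suggests the definitions
\begin{equation}\label{filter}
m_t=\sum_{s=1}^{t-1}G(s/t)^G\xi_s,\qquad q_{t,a}\propto p^\circ_{t,a}\exp\{(C^\top m_t)_a/t\},
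\end{equation}
where $y^G=\exp(G\log y)$ and $q_0=p_0^\circ$. The probabilities $q_t$ are functions of the past assignments and of $(\rho,\Lambda)$. Let $R_\theta$ be the law of a sequence generated with these conditional probabilities.

\begin{proposition}\label{prop:filter}
We have $\bar p_t-q_t=\Ot(t^{-2/3})$ and $\E\KL(\bar p_t,q_t)\le ct^{-4/3}$. Consequently, the Kullback--Leibler divergence $\KL(Q_\theta,R_\theta)$ between the laws of the infinite sequences is finite.
\end{proposition}

Because these errors are summable, the approximation retains even the information that grows only like $\log n$. If $\gamma_a\neq0$ for all $a$, let $\theta(\eps)$ be the smooth curve with $\theta(0)=\theta$ and
\begin{equation}\label{curve}
v(\theta_a(\eps))=e^{\eps}\sigma_a^2,\qquad a=0,\dots,K-1 .
\end{equation}
The limiting allocation is constant along this curve. Let $\dot G$ be the derivative of $G$ along it at $\eps=0$, let $V_t=\sum_{s=1}^{t-1}(s/t)^G\dot G\nu_s$, and define the $\F_n$-measurable statistics
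\[
\widehat W_n=\frac{1}{\sqrt n}H^\top(I+G)^{-1}\sum_{t=1}^{n-1}\nu_t,\qquad Z_n=\frac1{\sqrt{\log n}}\sum_{t=1}^{n-1}\frac{V_t^\top\nu_t}{t}.
\]

\begin{theorem}\label{thm:lan}
Suppose $\gamma_a\ne0$ for all $a$. Let $x\in\mathbb R$, $z_n\to z\in\mathbb R^K$, and
\[
\theta_{n,a}=\theta_a\Big(\frac{x}{\sqrt{\log n}}\Big)+\frac{\sigma_az_{n,a}}{\sqrt{n\rho_a}} .
\]
Then, under $\theta$,
\[
\log\frac{dQ^n_{\theta_n}}{dQ^n_\theta}=z^\top\widehat W_n+xZ_n-\frac12z^\top\I z-\frac12x^2\J+o_P(1),
\]
and $(\widehat W_n,Z_n)\to\mathcal N(0,\diag(\I,\J))$ in distribution, where
\begin{equation}\label{info}
\I=H^\top(I+G)^{-2}H,\qquad \J=\sum_{j=1}^{K-1}\frac{(\lambda_j-4h^2v_2)^2}{(1+4\lambda_j)^{3/2}} .
\end{equation}
If some $\gamma_a=0$, the statement holds with $x=0$ and with $Z_n$ and $\J$ omitted. In the definition of $\widehat W_n$ and $Z_n$, one may replace $\bar p_t$ by $q_t$.
\end{theorem}

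In the coordinates $z$, the complete data have information matrix $I$. The eigenvalues of $\I$ are $0$ and
\begin{equation}\label{eff}
\eff(\lambda_j)=\frac{\alpha_j}{1+\alpha_j}=\frac{\sqrt{1+4\lambda_j}-1}{\sqrt{1+4\lambda_j}+1},\qquad j=1,\dots,K-1 .
\end{equation}
These are the fractions of the information that the assignments disclose. By \eqref{skew}, $\J>0$ exactly when $\disc\ne0$. The next corollary describes what is disclosed about the interim estimates themselves.

\begin{corollary}\label{cor:cond}
The conditional law of $W_n-\widehat W_n$ given $\F_n$ converges weakly, in probability, to $\mathcal N(0,I-\I)$.
\end{corollary}

The alternatives in Theorem~\ref{thm:lan} are contiguous to $\theta$, so no estimator based on the assignments improves on the rates $n^{1/2}$ and $(\log n)^{1/2}$ locally uniformly \cite{vdv}. Simple statistics attain both rates.

\begin{proposition}\label{prop:est}
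Let $\Pi=\{I+2\Lambda/(1+2h)\}/(1+4h)$. Then $n\E\{(\hat p_n-\rho)(\hat p_n-\rho)^\top\}\to B^\top\Pi B$, and
\[
\widehat\Pi_n:=\frac1{\log n}\sum_{t=1}^{n-1}(\hat p_t-\hat p_n)(\hat p_t-\hat p_n)^\top=B^\top\Pi B+\Os\{(\log n)^{-1/2}\}.
\]
\end{proposition}

Thus $\hat p_n$ estimates the variance ratios and $\widehat\Pi_n$ estimates $\Lambda$. When $\disc\ne0$, the common scale is then recovered from $\tr\Lambda=h^2\{4v_2(K-1)+\disc\sum_a(1-\rho_a)/\sigma_a^2\}$.

The covariance $B^\top\Pi B$ is the one found by Hu and Zhang \cite{huzhang} for doubly adaptive coins.\footnote{When $\lambda>0$ it differs from the variance in Corollary 2 of the arXiv version of \cite{bonsaglio}. The derivation there takes the limiting covariance of $(p_{t,1},\tilde y_{t,1},\tilde y_{t,0})$ to be diagonal. The proof of Proposition~\ref{prop:est} shows that $tC(p_t-\rho)$ and $X_t$ have covariance $t\Lambda/(1+2h)+o(t)$.} For two arms, it gives $\hat p_n$ the efficiency
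\[
\frac{\lambda}{(1+2h)^2\Pi}=\frac{\lambda}{(1+\alpha)^2+(\alpha-2h)^2/(1+4h)}
\]
relative to the complete-data estimate of $\rho$. Since $\eff(\lambda)=\lambda/(1+\alpha)^2$, for $\lambda>0$ the final proportions are efficient for the blinded observer only if $\alpha=2h$. In the examples below they come close.

The following theorem shows that $(\rho,\Lambda)$ is all that can be learned, even from an infinite trial.

\begin{theorem}\label{thm:dich}
The laws $Q_\theta$ and $Q_{\theta^*}$ are mutually absolutely continuous if $(\rho,\Lambda)$ is the same at $\theta$ and $\theta^*$, and mutually singular otherwise. When $\disc\ne0$, the first case occurs if and only if $v(\theta_a^*)=v(\theta_a)$ for all $a$. When $\disc=0$, it occurs if and only if $v(\theta_a^*)/v(\theta_a)$ does not depend on $a$.
\end{theorem}

Finally, Propositions~\ref{prop:filter} and~\ref{prop:est} determine how predictable the design is.

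\begin{corollary}\label{cor:pred}
In distribution,
\[
t^{1/2}C(\bar p_t-\rho)\to\mathcal N\Big(0,\frac{(G-2hI)^2}{1+4h}\Big),\qquad t^{1/2}C(p_t-\rho)\to\mathcal N\Big(0,\frac{\Lambda+4h^2I}{1+4h}\Big).
\]
Let $\rho^{\infty}$ be the law of independent assignments with probabilities $\rho$. If $\Lambda=2h(2h+1)I$, then $\KL(Q_\theta,\rho^\infty)<\infty$. Otherwise $Q_\theta$ and $\rho^\infty$ are mutually singular.
\end{corollary}

For $K=2$, the second limit is Theorem 1 of \cite{bonsaglio}, and we include it for comparison. In the first limit two effects compete. An excess of assignments to an arm lowers its probability through $w_a$. The excess also suggests that the estimated variance of that arm is high, which raises its probability. The effects cancel when $G=2hI$. No test can then consistently distinguish the assignments from independent draws, although they disclose the fraction $2h/(2h+1)$ of the information. Order flow has a similar property in Kyle's model of insider trading \cite{kyle}.

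\section{Applications and examples}

We consider the three outcome models of \cite{bonsaglio}, where $h=5$. All numbers below are evaluations of the asymptotic formulas.

\medskip\noindent
{\it Binary outcomes.} Here $v(y)=y(1-y)$ and $\disc=1$. The assignments identify each response probability up to the reflection $\theta_a\mapsto1-\theta_a$. For $(\theta_0,\theta_1)=(0.2,0.4)$ and $h=5$ we obtain $\rho_1=0.546$, $\lambda=32.6$, $\eff(\lambda)=0.84$ and $\J=11.7$. If all arms have the same response probability, the cancellation in Corollary~\ref{cor:pred} occurs when $\theta_a(1-\theta_a)=h/(8h+2)$. For $h=5$ this gives $\theta_a\approx0.138$ or $0.862$.

\medskip\noindent
{\it Time-to-event outcomes.} For exponential outcomes $\gamma_a=2$ and $\disc=0$. For every $K$ and $\theta$ we have $\Lambda=4h^2I$ and $\I=\eff(4h^2)UU^\top$. The projection $UU^\top$ removes only the direction in which all hazards are multiplied by a common factor. The assignments therefore carry the fraction $\eff(4h^2)$ of the information on every log hazard ratio. The baseline hazard cannot be estimated consistently.

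\medskip\noindent
{\it Continuous outcomes.} For normal outcomes with known variance, \eqref{design} does not involve the outcomes, and $\Lambda=G=0$. Nothing is disclosed, and the two limits in Corollary~\ref{cor:pred} coincide.

\medskip\noindent
{\it Power without outcomes.} Take two exponential arms and the hypothesis $\theta_0=\theta_1$. The Wald statistic is $U^\top W_n+o_P(1)$. By Corollary~\ref{cor:cond}, its limiting correlation with $U^\top\widehat W_n$ is $\eff(4h^2)^{1/2}$. Against a local alternative with $U^\top z=\mu>0$, the one-sided $5\%$ Wald test has limiting power $\Phi(\mu-1.645)$. By Theorem~\ref{thm:lan} and the Neyman--Pearson lemma, the best limiting power available to a blinded observer is
\[
\Phi\{\eff(4h^2)^{1/2}\mu-1.645\}.
\]
It is attained by the test based on $U^\top\widehat W_n$ computed with $q_t$, which under the hypothesis involves no unknown parameter.

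\medskip\noindent
{\it Selection bias.} Let $K=2$ and $\rho_1=1/2$. By Corollary~\ref{cor:pred} and the moment bounds of Lemma~\ref{lem:lin}, the expected number of correct guesses of the best blinded guesser exceeds $n/2$ by
\[
\sum_{t<n}\E|\bar p_{t,1}-1/2|=|\alpha-2h|\sqrt{\frac{2n}{\pi(1+4h)}}+o(\sqrt n).
\]
For $\alpha=0$ this is Smith's formula for biased coins \cite{smith}. For a guesser who sees the outcomes, $|\alpha-2h|$ is replaced by $(\lambda+4h^2)^{1/2}$. In Table~\ref{tab}, a larger $h$ makes the design more predictable with the outcomes and less predictable without them.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
 & $h=1$ & $h=2$ & $h=5$\\
\hline
Fraction of information disclosed & 0.61 & 0.78 & 0.90\\
Correlation with the Wald statistic & 0.78 & 0.88 & 0.95\\
Power without outcomes, when the trial has power 0.80 & 0.62 & 0.71 & 0.76\\
Excess correct guesses over $\sqrt n$, without outcomes & 0.16 & 0.12 & 0.08\\
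Excess correct guesses over $\sqrt n$, with outcomes & 1.01 & 1.50 & 2.46\\
\hline
\end{tabular}
\caption{Limiting characteristics of a two-arm BUD with exponential outcomes, at or near equal hazards.}\label{tab}
\end{table}

\section{Results beyond BUDs}\label{sec:beyond}

The proofs use only the form \eqref{design}. Consider any nondegenerate NEF with open canonical parameter space, and let $n_{0,a}>0$, $\tilde y_{0,a}\in\Theta$ and $h\ge0$. Put $\chi(y)=2+|y|+1/\mathrm{dist}(y,\partial\Theta)$, omitting the last term if $\Theta=\mathbb R$. Assume that
\begin{itemize}
\item[(a)] $w_a(m)>0$ for $m\ge0$, and $w_a(m)=m^{-2h}\{1+O(1/m)\}$ as $m\to\infty$;
\item[(b)] $g\in C^3(\Theta)$, $|g|\le c\log\chi$ and $|g'|+|g''|\le\chi^c$.
\end{itemize}
BUDs satisfy these conditions, because $v$ is positive on $\Theta$ and has degree at most two.

\begin{proposition}\label{prop:general}
Under (a) and (b), with the definitions \eqref{rho} and \eqref{matrices}, the lemmas, propositions, theorems and corollaries of Section~\ref{sec:asym} hold with two changes. The statements involving $\disc$ are omitted. In Theorem~\ref{thm:lan}, no condition on $\gamma_a$ is needed, $\theta(\eps)$ is any $C^2$ curve through $\theta$ along which $\rho$ is constant, and
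\begin{equation}\label{Jgen}
\J=\tr\{\dot G(I+2G)^{-1}\dot G\}.
\end{equation}
\end{proposition}

Consider the doubly adaptive biased coin of \cite{huzhang} with exponent $\kappa$ and a target $\rho_a\propto\varphi(\theta_a)$. Apart from its start-up rule, it has the form \eqref{design} with $2h=\kappa$, $w_a(m)=(m\vee1)^{-\kappa}$ and $g=(1+\kappa)\log\varphi$. For example, take binary outcomes, $\varphi(y)=\sqrt y$, $\kappa=2$ and $\theta_0=\theta_1=0.2$. Then $\lambda=9$, and the assignments disclose $72\%$ of the information on the treatment difference.

\section{Discussion}

The information disclosed by the assignments is an operating characteristic that can be computed from \eqref{eff} when a trial is planned. It can be large even though the design pursues precision alone. In the time-to-event example, the assignment list is nearly as informative as an unblinded interim analysis, and access to it deserves similar restrictions. The choice of $h$ should take this into account.

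The results are asymptotic, with $h$ fixed, and we have not assessed their accuracy in small trials. Convergence in the logarithmic direction is likely to be slow. Delayed or censored outcomes, non-additive utilities and the myopic design $h=\infty$ are not covered.

\newpage
\section{Supplementary Material}

We work under conditions (a) and (b) of Section~\ref{sec:beyond}, so the arguments also prove Proposition~\ref{prop:general}. Write $\beta_a=\sigma_ag'(\theta_a)$, $S_{t,a}=\sqrt{t\rho_a}\,W_{t,a}$ and $J(p)=\diag(p)-pp^\top$. Since $UU^\top=I-\sqrt\rho\sqrt\rho^{\,\top}$,
\begin{equation}\label{ident}
BC^\top=I,\quad B\mathbf 1=0,\quad C^\top B=I-\mathbf 1\rho^\top,\quad CJ(\rho)=B,\quad CJ(\rho)C^\top=I .
\end{equation}
In particular, $B^\top Cy=y$ when the entries of $y$ sum to zero.

We use three properties of $\Os$.
\begin{itemize}
\item[(i)] Bounds can be added and multiplied, and are preserved by conditional expectation.
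\item[(ii)] By Burkholder's inequality, a sum of martingale differences that are $\Os(b_s)$ is $\Os\{(\sum b_s^2)^{1/2}\}$.
\item[(iii)] If $y_t=y+\Os(t^{-1/2})$, then $y_t$ leaves a fixed neighborhood of $y$ with probability $O(t^{-k})$ for every $k$. Hence, if $\phi(y_t)=\Os(t^c)$, a Taylor expansion of $\phi$ at $y$ with remainder $O(|y_t-y|^j)$ holds with remainder $\Os(t^{-j/2})$.
\end{itemize}

We construct the trial from an array $(Y_{a,i})$ of independent outcomes, giving $Y_{a,i}$ to the $i$th patient in arm $a$. Let
\[
y_a(m)=\frac{n_{0,a}\tilde y_{0,a}+\sum_{i\le m}Y_{a,i}}{n_{0,a}+m},\qquad r_a(m)=w_a(m)e^{g(y_a(m))}.
\]
Given the array, $N_t$ is a Markov chain that selects arm $a$ with probability proportional to $r_a(N_{t,a})$. The outcomes lie in the closure of $\Theta$, and $\tilde y_{0,a}$ lies in $\Theta$. For any array with entries in this closure, therefore,
\begin{equation}\label{boundary}
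1/\mathrm{dist}(y_a(m),\partial\Theta)\le c(m+1).
\end{equation}
By (b), the values of $e^{\pm g}$, $g'$ and $g''$ at $y_a(m)$ are $\Os\{(m+1)^c\}$, as required in (iii).

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We use Rubin's exponential embedding \cite{davis}. Let $E_{a,i}$ be independent standard exponential variables, independent of the array, and let $\tau_a(m)=\sum_{i=0}^{m-1}E_{a,i}/r_a(i)$. Arrange the times $\tau_a(m)$, $m\ge1$, of all arms in increasing order. By lack of memory, their labels have the conditional law of the assignments.

By (a) and (iii), $1/r_a(i)=i^{2h}e^{-g(\theta_a)}\{1+\Os(i^{-1/2})\}$ for $i\ge1$. Summing and using \eqref{rho} gives
\begin{equation}\label{clock}
\tau_a(m)=c_\theta(m/\rho_a)^{2h+1}\{1+\Os(m^{-1/2})\},
\end{equation}
where $c_\theta$ does not depend on $a$.

Suppose $\max_a|N_{t,a}-t\rho_a|\ge Kx\sqrt t$ with $x\ge3/\min_a\rho_a$. Then $x\le\sqrt t$, some arm $a$ has $N_{t,a}\ge t\rho_a+x\sqrt t$, and some arm $a'$ has $N_{t,a'}<t\rho_{a'}$. It follows that
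\[
\tau_a(\lceil t\rho_a+x\sqrt t\rceil)<\tau_{a'}(\lceil t\rho_{a'}\rceil).
\]
The leading term in \eqref{clock} for the left side is at least $1+x/(2\sqrt t)$ times that for the right side. So one of the two relative errors is at least $x/(5\sqrt t)$ in absolute value. This has probability at most $c_kx^{-k}$ for every $k$, which proves $N_t-t\rho=\Os(t^{1/2})$. The bounds on $S_t$ and $X_t$ follow from (ii).

Now (iii) gives $\tilde y_{t,a}-\theta_a=\sigma_aS_{t,a}/(t\rho_a)+\Os(t^{-1})$, and then
\begin{align*}
g(\tilde y_{t,a})-g(\theta_a)&=\frac{\beta_aS_{t,a}}{t\rho_a}+\Os(t^{-1}),\\
\log\{t^{2h}w_a(N_{t,a})\rho_a^{2h+1}\}&=\log\rho_a-2h\frac{N_{t,a}-t\rho_a}{t\rho_a}+\Os(t^{-1}).
\end{align*}
If $p$ is the probability vector with $p_a\propto\rho_ae^{y_a}$, then
\begin{equation}\label{softmax}
C(p-\rho)=CJ(\rho)y+O(|y|^2)=By+O(|y|^2).
\end{equation}
The two expansions follow, because $B\diag(\rho)^{-1}=C$ and $C\diag(\beta)S_t=X_t$.
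\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stein}]
Fix an arm $a$, an index $1\le i\le t$ and a function $f=f(A_1,\dots,A_t)$ with $|f|\le1$. Let $\E_y$ denote expectation for the chain in which $Y_{a,i}$ is set to $y$ and the rest of the array is held fixed. By \eqref{boundary}, $F(y)=\E_yf$ is twice continuously differentiable on the closure of $\Theta$.

Put $\eta(m)=g(y_a(m))$, $\ell=\sum_{s=0}^{t-1}\log p_{s,A_{s+1}}$ and $1_s=1(A_{s+1}=a)$. Differentiation in $y$ along a fixed assignment path gives
\[
\eta'(m)=1(m\ge i)\frac{g'(y_a(m))}{n_{0,a}+m},\qquad \eta''(m)=1(m\ge i)\frac{g''(y_a(m))}{(n_{0,a}+m)^2},
\]
and
\begin{align*}
\ell'&=\sum_s\eta'(N_{s,a})(1_s-p_{s,a}),\\
\ell''&=\sum_s\eta''(N_{s,a})(1_s-p_{s,a})-\sum_s\eta'(N_{s,a})^2p_{s,a}(1-p_{s,a}).
\end{align*}
Moreover $F'=\E_y(f\ell')$ and $F''=\E_y\{f(\ell'^2+\ell'')\}$. The count $N_{s,a}$ leaves each value at most once. Hence, for every $\phi\ge0$,
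\[
\E_y\sum_s\phi(N_{s,a})p_{s,a}=\E_y\sum_s\phi(N_{s,a})1_s\le\sum_{m<t}\phi(m).
\]
Since $\ell'$ is a sum of martingale differences under $\E_y$, we obtain
\[
|F''(y)|\le2\sum_{i\le m<t}\{\eta'(m)^2+|\eta''(m)|\}.
\]
As $y$ ranges between $\theta_a$ and $Y_{a,i}$, the value $y_a(m)$ moves by at most $|Y_{a,i}-\theta_a|/m$ and obeys \eqref{boundary}. By the argument in (iii), the supremum of $g'^2+|g''|$ over these values is $\Os(1)$. The supremum of $|F''|$ over this range is therefore $\Os(1/i)$.

The variables $F(\theta_a)$ and $F'(\theta_a)$ are independent of $Y_{a,i}$. Expanding $F$ and $F'$ at $\theta_a$ gives
\[
\E\{(Y_{a,i}-\theta_a)F(Y_{a,i})\}=\sigma_a^2\E F'(\theta_a)+O(1/i)=\sigma_a^2\E F'(Y_{a,i})+O(1/i),
\]
uniformly in $f$ and $t$. Write $\ell'_{a,i}$ for $\ell'$ at the actual array. Taking the supremum over $f$,
\[
\E\big|\E\{(Y_{a,i}-\theta_a)/\sigma_a-\sigma_a\ell'_{a,i}\mid\F_t\}\big|\le c/i .
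\]
Multiply the conditional expectation by the $\F_t$-measurable indicator $1(i\le N_{u,a})$ and sum over $i\le t$. This yields
\[
\E\Big|\E\Big\{S_{u,a}-\sum_{s=1}^{t-1}\frac{N_{s\wedge u,a}\,\sigma_ag'(\tilde y_{s,a})}{n_{0,a}+N_{s,a}}(1_s-p_{s,a})\;\Big|\;\F_t\Big\}\Big|\le c\log t .
\]
The coefficient of $1_s-p_{s,a}$ is $\Sigma_s$-measurable and equals $\beta_a(s\wedge u)/s+\Os(s^{-1/2})$. By (ii), replacing it with $\beta_a(s\wedge u)/s$ changes the sum by $\Os(\sqrt{\log t})$.

Finally, collect the arms in a vector and multiply by $H\diag(\rho)^{-1/2}$. This turns $S_u$ into $X_u$. The lemma follows from $\diag(\rho)^{-1/2}(e_{A_{s+1}}-p_s)=U\zeta_s$ and $H\diag(\beta)U=\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filter}]
By Lemma~\ref{lem:lin}, $\xi_s=\zeta_s+\Os(s^{-1/2})$. For deterministic matrices with $|M_s|\le c\{1+\log(t/s)\}^2$, properties (i) and (ii) give
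\begin{equation}\label{weighted}
\sum_{s=1}^{t-1}M_s\xi_s=\Os(t^{1/2}).
\end{equation}
In particular $m_t=\Os(t^{1/2})$, and \eqref{softmax} implies
\begin{equation}\label{qlin}
C(q_t-p^\circ_t)=m_t/t+\Os(t^{-1}).
\end{equation}
Let $t\ge2$. Substituting $\xi_s=\zeta_s+X_s/s+\Os(s^{-1})$ in \eqref{filter} gives
\[
X_t-m_t=X_t-\sum_{u=1}^{t-1}\frac{G(u/t)^G}{u}X_u-\sum_{s=1}^{t-1}G(s/t)^G\zeta_s+\Os(\log t).
\]
We have $\sum_{u<t}\alpha(u/t)^\alpha/u\le1+\alpha$ for $\alpha\ge0$, so the norms of the coefficients of the $X_u$ have a bounded sum. Apply Lemma~\ref{lem:stein} to $X_t$ and to each $X_u$. Up to an error of $L^1$ norm $c\log t$, the vector $\E(X_t\mid\F_t)-m_t$ is the conditional expectation of
\begin{equation}\label{cancel}
\sum_{s=1}^{t-1}\Big[\Big\{I-\sum_{u=1}^{t-1}G(u/t)^G\frac{s\wedge u}{su}\Big\}\Lambda-G(s/t)^G\Big]\zeta_s .
\end{equation}
Comparing sums of monotone functions with integrals gives, uniformly for bounded $\alpha\ge0$,
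\[
\frac\alpha s\sum_{u\le s}\Big(\frac ut\Big)^\alpha+\sum_{s<u<t}\frac\alpha u\Big(\frac ut\Big)^\alpha=\frac{\alpha}{1+\alpha}\Big(\frac st\Big)^\alpha+1-\Big(\frac st\Big)^\alpha+O(s^{-1}).
\]
The matrix in braces in \eqref{cancel} is thus $(s/t)^G(I+G)^{-1}+O(s^{-1})$. Because $\Lambda=(I+G)G$, the matrix in square brackets is $O(s^{-1})$. Hence $\E|\E(X_t\mid\F_t)-m_t|\le c\log t$. Together with Lemma~\ref{lem:lin} and \eqref{qlin}, this gives
\[
\E|\bar p_t-q_t|\le ct^{-1}\log t .
\]
Also $\bar p_t-q_t=\Os(t^{-1/2})$. By H\"older's inequality,
\[
\E|\bar p_t-q_t|^2\le(\E|\bar p_t-q_t|)^{3/4}(\E|\bar p_t-q_t|^5)^{1/4}\le ct^{-11/8}(\log t)^{3/4}\le ct^{-4/3}.
\]
On the event $\min_aq_{t,a}\ge\min_a\rho_a/2$ we have $\KL(\bar p_t,q_t)\le c|\bar p_t-q_t|^2$. The complement has probability $O(t^{-2})$. On it, $\KL(\bar p_t,q_t)\le\max_a\log(1/q_{t,a})\le c\log t$, by (a) and the deterministic bound $|m_t|\le ct$. This proves the second estimate. The terms $t=0,1$ are bounded, and the chain rule gives $\KL(Q_\theta,R_\theta)=\sum_{t\ge0}\E\KL(\bar p_t,q_t)<\infty$.
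\end{proof}

We record two facts for later use. The first follows from \eqref{filter}, and the second from \eqref{qlin} and Proposition~\ref{prop:filter}:
\begin{equation}\label{rec}
m_{t+1}=\Big(\frac t{t+1}\Big)^G(m_t+G\xi_t),\qquad \xi_t-m_t/t=\nu_t+\Ot(t^{-2/3}).
\end{equation}
By \eqref{ident}, both $\nu_t$ and $\zeta_t$ have conditional covariance $I+\Os(t^{-1/2})$. We also need a moment version of the quadratic strong law for stochastic approximation \cite{pelletier}.

\begin{lemma}[Supplementary]\label{lem:log}
Let $V_t=\Os(t^{1/2})$ be an adapted sequence of vectors with
\[
V_{t+1}=V_t-FV_t/t+\omega_t+\Os(t^{-1}).
\]
Suppose that the matrix $F$ has nonnegative eigenvalues, and that $\omega_t=\Os(1)$ are martingale differences with conditional covariance $\Omega+\Os(t^{-1/2})$. Let $P$ solve $P+FP+PF^\top=\Omega$. Then $\E V_tV_t^\top/t\to P$ and
\[
\frac1{\log n}\sum_{t=1}^{n-1}\frac{V_tV_t^\top}{t^2}=P+\Os\{(\log n)^{-1/2}\}.
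\]
\end{lemma}

\begin{proof}
The linear map $\mathcal T(P)=P+FP+PF^\top$ has all its eigenvalues in $[1,\infty)$. For $P_t=V_tV_t^\top/t$, expanding the product gives
\[
P_{t+1}-P_t=\{\Omega-\mathcal T(P_t)\}/t+\mu_t+\Os(t^{-3/2}),
\]
where $\mu_t=\Os(t^{-1/2})$ are martingale differences. Sum over $t<n$, use $P_n=\Os(1)$ and (ii), and apply $\mathcal T^{-1}$ to obtain the second claim. Taking expectations instead gives $\E P_{t+1}-P=(\mathrm{Id}-\mathcal T/t)(\E P_t-P)+O(t^{-3/2})$. In a suitable norm, $\|\mathrm{Id}-\mathcal T/t\|\le1-1/(2t)$ for large $t$, and the first claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lan}]
We treat any $C^2$ curve along which $\rho$ is constant. The constant curve covers the case $x=0$. Put $\eps=x/\sqrt{\log n}$. A star marks a function of the assignments, or a matrix, computed with the parameter $\theta_n$. Moments are taken under $\theta$, and $1\le t<n$.

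\medskip\noindent
{\it STEP 1: Reduction to the filter.}
Let $T=\lceil\sqrt{\log n}\rceil$. Let $\tilde Q$ be the law of $n$ assignments of which the first $T$ follow $Q_\theta^T$ and the others follow the probabilities $q_t$. Define $\tilde Q^*$ with the same initial law $Q^T_\theta$ and the probabilities $q_t^*$. By Proposition~\ref{prop:filter}, which is uniform near $\theta$,
\[
\KL(Q^n_\theta,\tilde Q)\le cT^{-1/3},\qquad \KL(Q^n_{\theta_n},\tilde Q^*)\le\KL(Q^T_{\theta_n},Q^T_\theta)+cT^{-1/3}.
\]
The divergence $\KL(Q^T_{\theta_n},Q^T_\theta)$ is at most that of the complete data, which is at most $cT|\theta_n-\theta|^2\to0$. By Pinsker's inequality, both total variation distances tend to zero. All these laws have full support, so
\[
\frac{dQ^n_{\theta_n}}{dQ^n_\theta}=\{1+o_P(1)\}e^{\ell_n}+o_P(1),\qquad \ell_n=\sum_{t=T}^{n-1}\log\frac{q^*_{t,A_{t+1}}}{q_{t,A_{t+1}}} .
\]
It is enough to prove the expansion for $\ell_n$, since the expansion implies that $\ell_n$ is tight.

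\medskip\noindent
{\it STEP 2: Perturbation of the filter.}
We have $C^*=C+O(n^{-1/2})$ and $G^*=G+\eps\dot G+O(\delta_n)$, where $\delta_n=\eps^2+n^{-1/2}$. The vector with entries $k_a=g(\theta_{n,a})-g(\theta_a(\eps))$ is $O(n^{-1/2})$ and satisfies $Bk=n^{-1/2}\{Hz+o(1)\}$. Since $\rho$ is constant along the curve, $p^{\circ*}_{t,a}\propto p^\circ_{t,a}e^{k_a}$. Using $J(p^\circ_t)=J(\rho)+\Os(t^{-1/2})$ and \eqref{ident},
\[
\xi_t^*=C^*B^\top\big[\xi_t-Bk+\Os\{(tn)^{-1/2}\}\big],\qquad C^*B^\top=I+O(n^{-1/2}).
\]
For $0<y\le1$, the first two derivatives of $G\mapsto Gy^G$ are bounded by $c(1+|\log y|)^2$ on bounded sets of positive semidefinite matrices. This follows from Duhamel's formula and $\|y^G\|\le1$. Let $\dot m_t$ be the derivative of the sum in \eqref{filter} with respect to $G$ in the direction $\dot G$, with the $\xi_s$ held fixed. By \eqref{weighted}, $\dot m_t=\Os(t^{1/2})$. Using \eqref{weighted} again, and $\sum_{s<t}G^*(s/t)^{G^*}=tG^*(I+G^*)^{-1}+O(1)$, we get
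\[
m_t^*=m_t+\eps\dot m_t-tn^{-1/2}\{G(I+G)^{-1}Hz+o(1)\}+\Os(\delta_nt^{1/2}).
\]
Here $o(1)$ is deterministic and does not depend on $t$.

Let $d_t=B\{k+(C^{*\top}m_t^*-C^\top m_t)/t\}$, which is $\F_t$-measurable. By \eqref{ident}, $q^*_{t,a}\propto q_{t,a}\exp\{(C^\top d_t)_a\}$. The previous display gives
\begin{equation}\label{dt}
d_t=n^{-1/2}\{(I+G)^{-1}Hz+o(1)\}+\eps\dot m_t/t+\Os(\delta_nt^{-1/2}).
\end{equation}
Next differentiate the first identity in \eqref{rec}. The derivative of $\{t/(t+1)\}^G$ is $-\dot G/t+O(t^{-2})$, so
\begin{align*}
\dot m_{t+1}&=\Big(\frac t{t+1}\Big)^G\{\dot m_t+\dot G(\xi_t-m_t/t)\}+\Os(t^{-1})\\
&=\Big(\frac t{t+1}\Big)^G(\dot m_t+\dot G\nu_t)+\Ot(t^{-2/3}).
\end{align*}
The sequence $V_t$ of Section~\ref{sec:asym} satisfies this recursion without remainder. Hence $\dot m_t-V_t=\Ot(t^{1/3})$. With $d_t^0=n^{-1/2}(I+G)^{-1}Hz+\eps V_t/t$, we conclude that
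\begin{equation}\label{dclose}
\sum_{t=1}^{n-1}\E|d_t-d_t^0|^2\le o(1)+c\eps^2\sum_{t\ge1}t^{-4/3}+c\delta_n^2\log n\longrightarrow0 .
\end{equation}

\medskip\noindent
{\it STEP 3: Expansion of the likelihood ratio.}
Taylor's formula gives
\[
\log\frac{q^*_{t,A_{t+1}}}{q_{t,A_{t+1}}}=d_t^\top\nu_t+d_t^\top C(\bar p_t-q_t)-\tfrac12d_t^\top CJ(q_t)C^\top d_t+O(|d_t|^3),
\]
where $CJ(q_t)C^\top=I+\Os(t^{-1/2})$. By \eqref{dt} and (ii), $d_t$ and $d_t^0$ are $\Os(b_t)$ with $b_t=n^{-1/2}+(t\log n)^{-1/2}$. The four sums
\[
\sum_{t<n}b_tt^{-2/3},\qquad\sum_{t<n}b_t^2t^{-1/2},\qquad\sum_{t<n}b_t^3,\qquad\sum_{t<T}b_t^2
\]
tend to zero. With Proposition~\ref{prop:filter} and \eqref{dclose}, this shows that
\[
\ell_n=\sum_{t=1}^{n-1}(d_t^0)^\top\nu_t-\frac12\sum_{t=1}^{n-1}|d_t^0|^2+o_P(1).
\]
The first sum is $z^\top\widehat W_n+xZ_n$.

\medskip\noindent
{\it STEP 4: The limit.}
Apply Lemma~\ref{lem:log} to $V_t$ with $F=G$ and $\Omega=\dot G^2$. In an eigenbasis of $G$ we have $P_{jj}=(\dot G^2)_{jj}/(1+2\alpha_j)$, so $\tr P$ is the quantity \eqref{Jgen}. The cross term in $\sum|d_t^0|^2$ is bounded by $c|\eps|n^{-1/2}\sum_t|V_t|/t=\Os(|\eps|)$. Hence
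\[
\sum_{t=1}^{n-1}|d_t^0|^2\longrightarrow z^\top\I z+x^2\J\quad\text{in probability}.
\]
The sum of the conditional variances of $(d^0_t)^\top\nu_t$ has the same limit, and $\sum b_t^3\to0$ gives Lyapunov's condition. The martingale central limit theorem \cite[Corollary 3.1]{hall} and the Cram\'er--Wold device give the joint limit of $(\widehat W_n,Z_n)$.

For a BUD and the curve \eqref{curve}, identity \eqref{skew} shows that $\Lambda$ has derivative $4h^2v_2I-\Lambda$. This matrix commutes with $G$, so $\dot G=(I+2G)^{-1}(4h^2v_2I-\Lambda)$. Since $(1+2\alpha_j)^2=1+4\lambda_j$, formula \eqref{Jgen} becomes \eqref{info}.

Finally, replacing $\bar p_t$ by $q_t$ changes $\nu_t$ by $\Ot(t^{-2/3})$ and $V_t$ by an $\F_t$-measurable term that is $\Ot(t^{1/3})$. The resulting changes in $\widehat W_n$ and $Z_n$ have $L^1$ norms $O(n^{-1/6})$ and $O\{(\log n)^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cond}]
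Fix $z$, and let $\theta_n$ have canonical parameters $\psi_a+z_a/(\sigma_a\sqrt{n\rho_a})$. This sequence has the form required in Theorem~\ref{thm:lan}, with $x=0$. The complete-data likelihood ratio is
\[
\mathcal L_n=\exp\Big\{z^\top W_n-\sum_a\frac{\hat p_{n,a}z_a^2}{2\rho_a}+O(n^{-1/2})\Big\},
\]
with a deterministic bound on the remainder. The sum in the exponent is bounded and tends to $|z|^2/2$ in probability. The identity $\E\mathcal L_n=1$, applied with $2z$, shows that $e^{z^\top W_n}$ is bounded in $L^2$ for large $n$. Hence $\mathcal L_n-e^{z^\top W_n-|z|^2/2}\to0$ in $L^1$. Since $\E(\mathcal L_n\mid\F_n)=dQ^n_{\theta_n}/dQ^n_\theta$, Theorem~\ref{thm:lan} gives
\[
\E\big\{e^{z^\top(W_n-\widehat W_n)}\mid\F_n\big\}\longrightarrow e^{z^\top(I-\I)z/2}\quad\text{in probability}.
\]
Every subsequence has a further subsequence along which this holds almost surely for all rational $z$, and then for all $z$ by convexity. The continuity theorem for moment generating functions completes the proof.
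\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:est}]
The process $X_t$ is a $\Sigma_t$-martingale. Its increments have conditional covariance $H\diag(p_{t,a}/\rho_a)H^\top=\Lambda+\Os(t^{-1/2})$. They have mean zero given $\Sigma_t$ and $A_{t+1}$, so they are conditionally uncorrelated with $\zeta_t$. By Lemma~\ref{lem:lin},
\begin{equation}\label{Drec}
D_{t+1}-D_t=\zeta_t+(X_t-2hD_t)/t+\Os(t^{-1}).
\end{equation}
Apply Lemma~\ref{lem:log} to $(X_t,D_t)$, with
\[
F=\begin{pmatrix}0&0\\-I&2hI\end{pmatrix},\qquad\Omega=\begin{pmatrix}\Lambda&0\\0&I\end{pmatrix}.
\]
The blocks of $P$ are $P_{XX}=\Lambda$, $P_{XD}=\Lambda/(1+2h)$ and $P_{DD}=\Pi$. Since $\hat p_t-\rho=B^\top D_t/t$, this proves the first claim, and the second with $\rho$ in place of $\hat p_n$. Restoring $\hat p_n$ changes the sum by $\Os\{\sum_{t<n}(tn)^{-1/2}\}=\Os(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
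If $(\rho,\Lambda)$ differs at $\theta$ and $\theta^*$, the statistic $(\hat p_n,\widehat\Pi_n)$ converges in probability to different constants under the two laws. Along a common subsequence it converges almost surely under both. The laws are therefore singular.

Suppose now that $(\rho,\Lambda)$ is the same. We use two classical results.
\begin{itemize}
\item Independent copies of a variable with mean zero, variance one and a finite moment generating function near zero can be coupled with a standard Brownian motion $\mathcal B$ so that, almost surely, their $m$th partial sum is $\mathcal B(m)+O(\log m)$ \cite{kmt}.
\item Let two laws on sequences over a finite alphabet have positive conditional probabilities $p_{t,a}$ and $p^*_{t,a}$. If $\sum_{t,a}(\sqrt{p_{t,a}}-\sqrt{p^*_{t,a}})^2<\infty$ almost surely under both, then the laws are mutually absolutely continuous. This is the criterion of Kabanov, Liptser and Shiryaev \cite[Chapter VII, \S6]{shiryaev}.
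\end{itemize}

Couple the standardized outcomes of each arm under $\theta$ with independent Brownian motions $\mathcal B_a$. Then
\[
\mathcal X(t)=H\big(\rho_a^{-1/2}\mathcal B_a(\rho_at)\big)_{a}
\]
is a Brownian motion with covariance $\Lambda$. The same construction under $\theta^*$ produces a process with the same law. Using regular conditional distributions given this process, we realize both constructions on one space with a common $\mathcal X$. Almost surely $\mathcal B_a(t)=O(t^{0.6})$. By Gaussian tail bounds and the Borel--Cantelli lemma, almost surely also
\[
\sup_{|u|\le t^{0.7}}|\mathcal B_a(\rho_at+u)-\mathcal B_a(\rho_at)|=O(t^{0.4})
\]
as $t\to\infty$ through the integers. The same holds for $\mathcal B_a^*$. Fix a realization with all these properties.

Along any assignment path with $N_t-t\rho=O(t^{0.6})$, we have $S_{t,a}=\mathcal B_a(\rho_at)+O(t^{0.4})$. Taylor's formula, applied to $g$ in each arm, gives
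\[
B\{g(\tilde y_t)-g(\theta)\}=\mathcal X(t)/t+O(t^{-0.6}).
\]
The starred array satisfies the same relation along the same path. By \eqref{rho}, $g(\theta)-g(\theta^*)$ is a multiple of $\mathbf 1$. Hence $g(\tilde y_t)-g(\tilde y_t^*)$ is a multiple of $\mathbf 1$ up to $O(t^{-0.6})$, and $p^*_{t,a}/p_{t,a}=1+O(t^{-0.6})$. The series in the criterion thus converges along this path.

By Lemma~\ref{lem:lin} and the Borel--Cantelli lemma, for almost every realization such paths have probability one under both conditional laws of the assignments. These conditional laws therefore have the same null sets. So do their mixtures $Q_\theta$ and $Q_{\theta^*}$.

For a BUD, equality of the allocations means that $v(\theta_a^*)=b\,v(\theta_a)$ for some $b>0$ and all $a$. In that case \eqref{skew} gives
\[
\Lambda^*-\Lambda=h^2\disc\,(b^{-1}-1)\,U^\top\diag(\sigma_a^{-2})U,
\]
which vanishes if and only if $\disc=0$ or $b=1$.
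\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pred}]
Let $L_t=m_t-2hD_t$. By Lemma~\ref{lem:lin}, \eqref{qlin} and Proposition~\ref{prop:filter},
\[
C(\bar p_t-\rho)=L_t/t+\Ot(t^{-2/3}).
\]
Hence $D_{t+1}-D_t=\nu_t+L_t/t+\Ot(t^{-2/3})$. By \eqref{rec}, $m_{t+1}-m_t=G\nu_t+\Ot(t^{-2/3})$. Combining the two,
\[
L_{t+1}=\Big(\frac t{t+1}\Big)^{2h}\{L_t+(G-2hI)\nu_t\}+\Ot(t^{-2/3}).
\]
Solving this recursion gives
\begin{equation}\label{pbar}
C(\bar p_t-\rho)=\frac{G-2hI}{t}\sum_{s=1}^{t-1}\Big(\frac st\Big)^{2h}\nu_s+\Ot(t^{-2/3}).
\end{equation}
The first limit follows from the martingale central limit theorem and $t^{-1}\sum_{s<t}(s/t)^{4h}\to1/(1+4h)$.

By \eqref{Drec}, $X_t-2hD_t$ satisfies the same recursion as $L_t$, with $(G-2hI)\nu_t$ replaced by $X_{t+1}-X_t-2h\zeta_t$. These increments have conditional covariance $\Lambda+4h^2I+\Os(t^{-1/2})$. With Lemma~\ref{lem:lin}, this gives the second limit.

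If $\Lambda=2h(2h+1)I$, then $G=2hI$, and \eqref{pbar} gives $\E\KL(\bar p_t,\rho)\le c\E|\bar p_t-\rho|^2\le ct^{-4/3}$. The chain rule shows that $\KL(Q_\theta,\rho^\infty)$ is finite. Otherwise $\Pi\ne I$. Under $\rho^\infty$, Lemma~\ref{lem:log} applies to $D_t$ with $F=0$ and $\Omega=I$, so $\widehat\Pi_n\to B^\top B$ in probability. Under $Q_\theta$ the limit is $B^\top\Pi B\ne B^\top B$. The two laws are therefore singular.
\end{proof}

\end{document}
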